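# Maximum $k$-Biplex Search Through Counting and Edge Insertion: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-biplex is an induced subgraph of a bipartite graph in which each vertex misses at most $k$ vertices of the opposite side. Maximum $k$-biplex search asks for one with the most edges, subject to a lower bound on both side sizes. Cui, Li, Dai and Wang gave a branching algorithm with the time bound $O^*(\gamma_k^n)$ on $n$-vertex graphs, where $\gamma_k<2$ and $\gamma_1,\gamma_2,\gamma_3\approx1.725,\,1.856,\,1.928$. In this paper, we give a short, self-contained proof that the problem can be solved within this bound, using no reduction rules and no branching recurrences. The binomial theorem bounds the number of maximal $k$-biplexes by $(2-\frac1{k+2})^n$, and inserting the missing edges one at a time lists them all. The resulting algorithm is deterministic, uses polynomial space, and takes $O^*((2-\frac1{k+2})^n)$ time. Its base, which also follows from monotone local search, is below $\gamma_k$ for every $k\ge1$. Separately, we give a short proof of the $O^*(\gamma_k^n)$ running time for the original branching algorithm.

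## 1 Introduction

Bipartite graphs record relations between two kinds of objects, such as customers and products, and their dense subgraphs are natural candidates for communities. A biclique is the strictest such subgraph, since one missing edge destroys it. The $k$-biplex tolerates up to $k$ missing edges at each vertex. Finding a $k$-biplex with the most edges is NP-hard [12].

Exact algorithms for this problem have mostly relied on branching. Yu and Long [12] obtained the exponential bases $1.754$, $1.888$ and $1.947$ for $k=1,2,3$. Cui, Li, Dai and Wang [4, Theorem 5] lowered these to $\gamma_k\approx1.725$, $1.856$ and $1.928$. Their algorithm has four reduction rules and two branching procedures, and their analysis compares several families of recurrences. The general method of monotone local search [5] also applies, but its deterministic form needs a separate derandomization. We show that a count and a direct enumeration are enough.

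**Contributions.** Let $k\ge1$ and $\beta_k=2-\frac1{k+2}$.

*A short proof of the time bound.* We prove two facts about the minimal vertex sets whose deletion leaves maximum degree at most $k$. A graph on $n$ vertices has at most $\beta_k^n$ of them (Lemma 1). After an edge is inserted, each of them is an old one plus at most two vertices (Lemma 2). Together these facts solve maximum $k$-biplex search deterministically in $O(n^7\beta_k^n)$ time and polynomial space, with $\beta_k<\gamma_k$ (Theorem 3).

| | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|
| $\gamma_k$ [4] | 1.725 | 1.856 | 1.928 |
| $\beta_k$ | 1.667 | 1.750 | 1.800 |

*A short analysis of the original algorithm.* The theorem in [4] is phrased for one particular procedure. We therefore also prove the $O^*(\gamma_k^n)$ running time for that procedure (Theorem 4), repairing one step of the original analysis. Theorem 3 does not depend on this part.

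## 2 Preliminaries

Let $G=(U,V,E)$ be a bipartite graph, $W=U\cup V$ and $n=|W|$. Its complement is $\overline G=(U,V,(U\times V)\setminus E)$. For $S\subseteq W$, let $\overline N_S(v)$ be the set of neighbors of $v$ in $\overline G$ that lie in $S$, and let $\overline d_S(v)=|\overline N_S(v)|$ be the *non-degree* of $v$ in $S$. The notation $O^*$ hides factors polynomial in $n$.

**Definition 1 ($k$-biplex).** A set $S\subseteq W$ is a $k$-biplex of $G$ if $\overline d_S(v)\le k$ for all $v\in S$. Its edges are those of $G[S]$.

**Problem statement (Maximum $k$-biplex search).** Given $G$ and positive integers $k$ and $\theta$, find a $k$-biplex $S$ with the most edges subject to $|S\cap U|\ge\theta$ and $|S\cap V|\ge\theta$, or report that none exists.

We do not need the assumption $\theta\ge2k+1$ made in [4].

**Definition 2 ($k$-bounded-degree deletion).** Let $H$ be a simple graph on $W$. A set $D\subseteq W$ is a $k$-BDD of $H$ if every vertex of $H-D$ has degree at most $k$. We write $\mathcal M(H)$ for the family of inclusion-minimal $k$-BDDs of $H$.

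Every superset of a $k$-BDD is a $k$-BDD. By definition, $S$ is a $k$-biplex of $G$ exactly when $W\setminus S$ is a $k$-BDD of $\overline G$. Enlarging a $k$-biplex loses no edges and preserves the size constraints. Hence, as observed in [4], it suffices to list $\mathcal M(\overline G)$ and examine the complements of its members.

### 2.1 Existing Solutions

Cui et al. [4] branch on a vertex of non-degree above $k$, deleting either that vertex or enough of its non-neighbors. Non-degree exactly $k+1$ receives a procedure of its own. Their base is $\gamma_k=\max\{\eta_k,\zeta_k\}$, where $\eta_k$ and $\zeta_k$ are the positive solutions of

$$\sum_{i=1}^{k+1}\eta_k^{-i}=1,\qquad \zeta_k^{-1}+\sum_{i=2}^{k+2}(i-1)\,\zeta_k^{-i-1}=1. \tag{1}$$

Fomin, Gaspers, Lokshtanov and Saurabh [5] showed that a family of sets of size at most a constant $d$, on $n$ elements, has at most $(2-1/d)^n n^{O(1)}$ minimal hitting sets. They list these deterministically in $(2-1/d)^{n+o(n)}$ time. The $k$-BDDs are the hitting sets of the stars with $k+1$ leaves, so the base $\beta_k$ already follows from their work for fixed $k$. Their proof samples part of a solution, optimizes the sample size through estimates on binomial coefficients, and derandomizes by constructing set-inclusion families.

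Lemma 1 keeps their idea of fixing part of a solution, but one identity replaces the optimization and the estimates. Lemma 2 makes derandomization unnecessary, and so removes the $o(n)$ term.

## 3 An Insertion-based Algorithm

In this section, we first count the minimal $k$-BDDs, then see how they change when an edge is inserted, and finally state the algorithm.

### 3.1 Counting Minimal Deletions

**Lemma 1 (Counting).** *Every simple graph $H$ on $W$ satisfies $|\mathcal M(H)|\le\beta_k^n$.*

*Proof.* Let $a=1/(k+2)$. For $X\subseteq W$, put

$$w(X)=\sum_{D\in\mathcal M(H),\ D\supseteq X}a^{|D\setminus X|}.$$

We show that $w(X)\le1$ by induction on $|W\setminus X|$. If $X$ is a $k$-BDD, as $W$ is, then the only possible term is $D=X$. Otherwise, let $F$ consist of a vertex of $H-X$ and $k+1$ of its neighbors in $H-X$. Every $k$-BDD meets $F$, so

$$w(X)\le a\sum_{v\in F}w(X\cup\{v\})\le a(k+2)=1.$$

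Applying the binomial theorem twice now gives

$$|\mathcal M(H)|=\sum_{D\in\mathcal M(H)}\ \sum_{X\subseteq D}(1-a)^{|X|}a^{|D\setminus X|}=\sum_{X\subseteq W}(1-a)^{|X|}\,w(X)\le(2-a)^n.\qquad\square$$

### 3.2 Inserting an Edge

**Lemma 2 (Insertion).** *Let $H'$ be obtained from $H$ by adding one edge. If $D'\in\mathcal M(H')$ and $D\subseteq D'$ is a $k$-BDD of $H$, then $|D'\setminus D|\le2$.*

*Proof.* All degrees in $H'-D$ are at most $k$, except that the two ends of the new edge may have degree $k+1$. For each end of degree $k+1$, the set $D'$ contains that end or one of its neighbors in $H'-D$. Add one such vertex to $D$. After at most two additions we have a $k$-BDD of $H'$ contained in $D'$. By minimality, it equals $D'$. $\square$

### 3.3 Implementation Details

Let $e_1,\dots,e_t$ be the edges of $\overline G$, and let $H_j=(W,\{e_1,\dots,e_j\})$. Thus $\mathcal M(H_0)=\{\emptyset\}$ and $H_t=\overline G$.

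For a $k$-BDD $X$ of $H$, the routine $\mathrm{Trim}(H,X)$ scans $X$ in a fixed order and drops each vertex whose removal from the current set leaves a $k$-BDD. It returns a member of $\mathcal M(H)$ contained in $X$. In particular, $X$ is minimal exactly when nothing is dropped.

**Algorithm 1: The insertion-based algorithm**

```text
Input:  bipartite graph G, positive integers k and θ
Output: a maximum k-biplex with both sides of size ≥ θ, or "none"

1  Extend(∅, 0)
2  return the best set recorded, or "none" if there is none

3  Procedure Extend(D, j):
4      if j = t:
5          record W \ D if both its sides have size ≥ θ and it has
               more edges than any set recorded before
6      else for each D' with D ⊆ D' ⊆ W and |D' \ D| ≤ 2:
7          if D' ∈ M(H_{j+1}) and Trim(H_j, D') = D:
8              Extend(D', j+1)
```

**Theorem 3.** *For every bipartite graph $G$ on $n$ vertices and all positive integers $k$ and $\theta$, Algorithm 1 solves maximum $k$-biplex search in $O(n^7\beta_k^n)$ time and polynomial space, with constants independent of $k$ and $\theta$. Moreover, $\beta_k<\gamma_k$, so the time is $O^*(\gamma_k^n)$.*

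*Proof.* We claim that the calls at level $j$ are exactly $\mathrm{Extend}(D,j)$ for $D\in\mathcal M(H_j)$, each made once. This holds for $j=0$. Assume it for some $j<t$. Line 7 admits only members of $\mathcal M(H_{j+1})$. Each such member $D'$ is a $k$-BDD of $H_j$, and it can be admitted only from $D=\mathrm{Trim}(H_j,D')\in\mathcal M(H_j)$. By Lemma 2, the call for this $D$ does try $D'$. This proves the claim. Level $t$ therefore lists $\mathcal M(\overline G)$, and the output is correct.

By Lemma 1 there are at most $(t+1)\beta_k^n=O(n^2\beta_k^n)$ calls. Each tries $O(n^2)$ sets, and each set needs $O(n)$ tests of the $k$-BDD property, at $O(n^2)$ time per test. Only the graph, the best set and a stack of depth $t+1$ are stored.

Finally, $\beta_1=5/3<1.725<\zeta_1$. For $k\ge2$ we have $\beta_k^{k+1}\ge(7/4)^{k+1}>k+2$. Hence

$$\sum_{i=1}^{k+1}\beta_k^{-i}=\frac{1-\beta_k^{-k-1}}{1-1/(k+2)}>1,$$

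and (1) gives $\beta_k<\eta_k$. $\square$

## 4 Running Time of the Deletion-based Algorithm

The proof of our main result is complete. In this section, we bound the running time of the specific procedure in [4, Algorithm 1].

A call of that procedure holds a set $S$ of kept vertices and a set $C$ of undecided vertices, initially $\emptyset$ and $W$. To *decide* a vertex is to keep or delete it. Write $\overline d$ for $\overline d_{S\cup C}$. We use only the following features of a call.

1. Polynomial-time reduction rules may decide some vertices of $C$.
2. The call stops if $\overline d\le k$ throughout $S\cup C$. Otherwise it picks $u\in S$ with $\overline d(u)>k$, if there is one. If there is none, it picks $u\in C$ with the largest $\overline d$ and, subject to that, the smallest $\overline d_C$. Let $r=\overline d(u)-k$, and list $\overline N_C(u)$ as $v_1,\dots,v_q$ by non-increasing $\overline d$. Note that $q\le k+r$.
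3. If $u\in C$, it creates the children that delete $u$. For $r\ge2$ there is one. For $r=1$ there is at most one for each $i\in\{1,\dots,q\}$, and it decides at least $u,v_1,\dots,v_i$. A child with $i=q\ge2$ is created only if $\overline d(v_q)=k+1$, and it also decides all of $\overline N_C(v_q)$.
4. It creates the children that keep $u$. There is one for each $i\le q$ and each way to delete exactly $r$ of $v_1,\dots,v_i$, including $v_i$, while keeping the other $i-r$.

**Theorem 4.** *For all positive integers $k$ and $\theta$, the deletion-based algorithm of [4] runs in $O^*(\gamma_k^n)$ time on bipartite graphs with $n$ vertices.*

*Proof.* The recursion has depth at most $n$, and each child costs polynomial time. It therefore suffices to show that a call has at most $\gamma_k^{|C|}$ leaves, where $C$ is taken after step 1. We use induction on $|C|$; a call without children is trivial.

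Put $z=1/\gamma_k$, and let the *weight* of a child be its number of leaves times $z^{|C|}$. By induction, a child that decides $i$ vertices has weight at most $z^i$. We must show that the weights sum to at most $1$.

Let $F_r=\sum_{i=r}^{k+r}\binom{i-1}{r-1}z^i$. By (1), $F_1\le1$ and $z+zF_2\le1$. The number $F_r$ is the sum of $z^{\text{length}}$ over all keep/delete words that have at most $k$ keeps and end at their $r$-th delete. Cutting a word after its first delete shows that $F_{r+1}\le F_1F_r\le F_r$. So the total weight is at most $F_r\le1$ if $u\in S$, and at most $z+zF_r\le1$ if $u\in C$ and $r\ge2$.

Now let $u\in C$ and $r=1$. Step 4 contributes at most $zF_1\le z$. The children of step 3 with $i\le k$ contribute at most $F_1-z\le1-z$. We are done unless step 3 has an extra child with $i=q=k+1$. In that case, the ordering and the choice of $u$ force $\overline d(v_j)=\overline d_C(v_j)=k+1$ for all $j$. Since $G$ is bipartite, the extra child decides $2k+2$ vertices, so its weight is at most $z^{2k+2}$.

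For $k=1$, the total is then at most $2z^2+z^3+z^4<1$, because $z<0.58$. For $k\ge2$, consider the child that keeps $u,v_1$ and deletes $v_2$, for which we allowed weight $z^3$. If its reduction rules decide a vertex, its weight is at most $z^4$. Otherwise $v_1$ is its only kept vertex of non-degree above $k$, so it branches on $v_1$ with $r=1$ and $q=k$. In both cases its weight is at most

$$z^3(z+\dots+z^k)\le z^3-z^{k+4}.$$

Since $k+4\le2k+2$, this saving pays for the extra child. $\square$

**Remark.** In [4], the recurrence for this last case is said to be dominated by the one defining $\eta_k$. At $z=1/\eta_k$, however, its terms sum to $2\sum_{i=2}^{k+1}z^i+z^{k+2}+z^{2k+2}=1+z^{2k+2}>1$. The last paragraph of the proof closes this gap, so the stated bound stands.

## 5 Related Works

**Minimal hitting sets.** Lemma 1 is the bound of Fomin et al. [5] for stars, without its polynomial factor. The step $w(X)\le1$ is Kraft's inequality [8] for the usual bounded search tree. Gaspers [6] has recently extended monotone local search, with an analysis that also sums over sample sizes through a generating function.

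Adding constraints one at a time is Berge's method for listing minimal hitting sets [2]. Depth-first versions are due to Kavvadias and Stavropoulos [7] and to Murakami and Uno [10]. Applied to stars, these methods process up to $n^{k+2}$ constraints. Lemma 2 lets us process the $O(n^2)$ edges instead, which makes our polynomial factor independent of $k$. The unique-parent test in line 7 is the standard device of reverse search [1]. Analogous schemes that insert vertices go back to [9, 11].

**Maximal $k$-biplex enumeration.** Yu, Long, Liu and Yan [13] list maximal $k$-biplexes with polynomial delay for fixed $k$, storing the solutions already found. For fixed $k$, their algorithm could replace Algorithm 1 at the price of exponential space. We claim no delay bound for Algorithm 1.

**Fixed degree constraints.** Chen, Jiang and Zhu [3] derive subexponential algorithms for graph problems with fixed local degree rules. Their results rest on a 2026 counting theorem of OpenAI for bounded-width formulas. Our aim is an elementary proof, and we do not claim the fastest asymptotic running time for fixed $k$.

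## 6 Conclusion

We have shown that maximum $k$-biplex search can be solved deterministically in $O^*((2-\frac1{k+2})^n)$ time and polynomial space, which is within the bound of [4] for every $k\ge1$. The proof consists of one weighted count and one observation about inserting an edge. Our results concern the worst case only. We have run no experiments, and Algorithm 1 has none of the pruning that makes the algorithm of [4] fast on real graphs.
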